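# A direct proof of the sensitivity relations for optimal control problems with a state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bettiol and Vinter showed that, for state constrained optimal control problems, a costate arc can be chosen which, paired with the maximized Hamiltonian, is a generalized gradient of the value function along the minimizer. We give a short, self-contained proof under their hypotheses: a free right endpoint, a locally Lipschitz terminal cost, dynamics measurable in time and Lipschitz in the state with linear growth, and one scalar $C^{1,1}$ constraint satisfying a uniform inward pointing condition. No maximum principle is invoked. We freeze the optimal control, perturb the velocity additively, and charge the perturbation a cost that retains the residual of the Hamilton–Jacobi inequality. One minimax step then gives the maximum condition and both the full and the partial sensitivity relation, for the same costate arc.

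## 1. Introduction

Consider the problem

$$
P_{S,x_0}\quad\begin{cases}
\text{Minimize } g(x(T))\\
\text{over } x\in W^{1,1}([S,T];\mathbb R^n)\text{ and measurable }u:[S,T]\to\mathbb R^m\text{ such that}\\
\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e.},\\
x(t)\in A(t):=\{y: h(t,y)\le 0\}\quad\text{for all }t\in[S,T],\\
x(S)=x_0,
\end{cases}
$$

where $S<T$ and $h$ is scalar valued. A *control* is a measurable selection of $U$. A *process* is a control together with a corresponding trajectory, and it is *admissible* if it obeys the state constraint. The value $V(t,x)$ is the infimum of the cost over admissible processes starting from $x$ at time $t$, with $\inf\emptyset=+\infty$. Put

$$
H(t,x,p,u)=p\cdot f(t,x,u),\qquad \mathcal H(t,x,p)=\sup_{u\in U(t)}H(t,x,p,u).
$$

Let $(\bar x,\bar u)$ be a minimizer. For smooth problems without state constraints, the costate $p$ of the maximum principle satisfies

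$$
(\mathcal H(t,\bar x(t),p(t)),-p(t))=\nabla V(t,\bar x(t))
$$

provided $V$ is smooth. This is the *full* sensitivity relation, and its $x$-component is the *partial* one. When the data are nonsmooth or a state constraint is present, generalized gradients must replace $\nabla V$. There may also be many costates, and a suitable one has to be selected. The costates in question are those of the following conditions.

**State constrained maximum principle.** A function $p$ of bounded variation is a *costate arc* for $(\bar x,\bar u)$ if there are a finite nonnegative Borel measure $\mu$ on $[S,T]$ and an integrable function $a$ such that

$$
p(t)=p(S)-\int_S^t a(s)\,ds+\int_{[S,t]}\nabla_xh(s,\bar x(s))\,d\mu(s)\quad\text{for }t\in(S,T],\tag{1}
$$

$$
a(t)\in\operatorname{co}\partial_xH(t,\bar x(t),p(t),\bar u(t))\quad\text{a.e.},\tag{2}
$$

$$
H(t,\bar x(t),p(t),\bar u(t))=\mathcal H(t,\bar x(t),p(t))\quad\text{a.e.},\tag{3}
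$$

$$
\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\},\qquad -p(T)\in\partial g(\bar x(T)).\tag{4}
$$

For nonsmooth problems without state constraints, the partial relation is due to Clarke and Vinter [8] and the full relation to Vinter [11]. Cernea and Frankowska [7] obtained relations for constrained problems. Bettiol and Vinter [5] proved, for the problem above, that each of the two relations holds along the whole minimizer for some costate arc. Bettiol, Frankowska and Vinter [4] later showed, for differential inclusions, that one costate can satisfy both. Problems with intermediate and final constraints and no controllability are treated in [6]. Under stronger smoothness hypotheses, the maximum principle itself was derived from dynamic programming in [2].

The method of [8, 11, 5] is to apply a maximum principle to an auxiliary problem with extra controls. In [5], the full relation requires an additive control and a second control that rescales the velocity, and the partial relation requires another auxiliary problem. The argument also draws on a neighboring trajectory theorem, the relaxation theorem, a penalized value function, and a theorem on derivatives of reachable sets.

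This paper proves the theorem of [5], under its hypotheses (H1)–(H3) recalled below, by a shorter route. The starting point is that every convex combination $(\alpha,\beta)$ of suitable limits of gradients of $V$ at $(t,\bar x(t))$ satisfies

$$
\alpha+\beta\cdot f(t,\bar x(t),u)\ge0\quad\text{for all }u\in U(t).
$$

Suppose one such pair has $\beta=-p(t)$ and gives equality at $u=\bar u(t)$. Then (3) holds and $\alpha=\mathcal H$. So there is no need to vary $u$ to obtain the maximum condition, or to rescale the velocity to obtain the Hamiltonian component.

We therefore freeze $\bar u$, add a single control $v$, and take as running cost the essential supremum of

$$
-\nabla V(t,y)\cdot(1,f(t,y,\bar u(t))+v)
$$

over interior points $y$ near $\bar x(t)$. Keeping the drift term inside this supremum is what forces the required equality. The resulting problem is convex in its only control, so smoothing and Fermat's rule suffice to analyze it. The only property of constrained trajectories that we need is proved in section 4.

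The additive control, a running cost built from gradients of $V$, and the exact penalization of the constraint are ideas from [8, 11, 5]. The construction in section 4 adapts that of Bettiol, Bressan and Vinter [3], in a line of work going back to Soner [10]. The use of mollification to derive nonsmooth necessary conditions goes back to Warga [12]. Our contribution is the choice of running cost and the reduction it allows. We do not treat the differential inclusions of [4].

**Notation.** $B$ is the closed unit ball, $\operatorname{co}$ denotes convex hull, $\operatorname{meas}$ denotes Lebesgue measure, and $h^+=\max\{h,0\}$. The gradients $\nabla h$ and $\nabla V$ are taken in $(t,x)$. We write $A^0(t)=\{y:h(t,y)<0\}$ and

$$
\Omega=\{(t,y):S<t<T,\ h(t,y)<0\}.
$$

## 2. Subgradients

We follow [9]. A vector $\zeta$ is a *regular subgradient* of $\phi:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ at $x\in\operatorname{dom}\phi$, written $\zeta\in\hat\partial\phi(x)$, if

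$$
\phi(y)\ge\phi(x)+\zeta\cdot(y-x)-o(|y-x|).
$$

The *limiting subdifferential* $\partial\phi(x)$ consists of the limits of vectors $\zeta_i\in\hat\partial\phi(x_i)$ with $x_i\to x$ and $\phi(x_i)\to\phi(x)$. Every function to which we apply it is continuous on its domain, so the last requirement will be automatic. Two facts follow from the definitions.

- If $\phi+\chi$ has a local minimum at $x$ and $\chi$ is differentiable at $x$, then $-\nabla\chi(x)\in\hat\partial\phi(x)$.
- If $\phi$ is Lipschitz near $x$, then $\partial\phi(x)$ is compact, and the distance from $\nabla\phi(y)$ to $\partial\phi(x)$ tends to zero as $y\to x$ through points of differentiability.

Besides textbook real analysis and differential equations, we use two results.

- *Castaing representation* [1, Chapter 8]. A measurable multifunction $U$ with nonempty closed values has measurable selections $u_1,u_2,\dots$ such that $\{u_\nu(t)\}_\nu$ is dense in $U(t)$ for every $t$.
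- *Von Neumann's minimax theorem.* If $X,Y$ are nonempty compact convex subsets of Euclidean spaces and $\Phi$ is affine in each variable, then $\max_X\min_Y\Phi=\min_Y\max_X\Phi$.

## 3. Sensitivity relations

The hypotheses are those of [5].

**(H1)** $f$ is measurable in $t$ and continuous in $(x,u)$. The multifunction $U$ is Borel measurable and uniformly bounded, with nonempty closed values. The function $g$ is locally Lipschitz, and $h$ is differentiable with locally Lipschitz gradient.

**(H2)** There are $c>0$ and $k_F\in L^1$ such that, for all $t\in[S,T]$, $x,x'\in\mathbb R^n$ and $u\in U(t)$,

$$
|f(t,x,u)|\le c(1+|x|),\qquad |f(t,x,u)-f(t,x',u)|\le k_F(t)|x-x'|.
$$

**(H3)** For each $r>0$ there are $\gamma,\rho>0$ such that

$$
\min_{u\in U(t)}\nabla h(t,x)\cdot(1,f(t,x,u))\le-\gamma
$$

whenever $(t,x)\in[S,T]\times rB$ and $|h(t,x)|\le\rho$.

**Proposition 3.1.** *Under* (H1)–(H3), *$V$ is finite exactly on $\operatorname{Graph}A$ and is Lipschitz on bounded subsets of it.*

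The proof is in section 4. For $S<t<T$, let $\mathcal DV(t,x)$ be the set of limits of $\nabla V(t,y_i)$, where $y_i\to x$, $y_i\in A^0(t)$, and $V$ is differentiable at $(t,y_i)$. The time is held fixed in this definition. Define also

$$
\psi(x)=\begin{cases}-V(S,x)&\text{if }x\in A(S),\\+\infty&\text{otherwise.}\end{cases}
$$

This is the function written $\Psi_{A(S)}-V(S,\cdot)$ in [5].

**Theorem 3.2.** *Assume* (H1)–(H3), *and let $(\bar x,\bar u)$ be a minimizer for $P_{S,x_0}$. Then there is a function $p$ of bounded variation such that*

1. *$p$ is a costate arc, that is,* (1)–(4) *hold for some $\mu$ and $a$;*
2. *$(\mathcal H(t,\bar x(t),p(t)),-p(t))\in\operatorname{co}\mathcal DV(t,\bar x(t))$ for a.e. $t$;*
3. *$p(S)\in\partial\psi(x_0)$.*

The relations in [5] use the sets $\partial^0V(t,x)$ and $\partial_x^0V(t,x)$. They consist of the limits of elements of $\partial V(t',x')$ and of $\partial_xV(t',x')$, respectively, as $(t',x')\to(t,x)$ with $x'\in A^0(t')$.

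**Corollary 3.3.** *The costate arc of Theorem 3.2 satisfies, for a.e. $t$, both*

$$
(\mathcal H(t,\bar x(t),p(t)),-p(t))\in\operatorname{co}\partial^0V(t,\bar x(t))
\quad\text{and}\quad
-p(t)\in\operatorname{co}\partial^0_xV(t,\bar x(t)).
$$

*This remains true if only $t'=t$ is allowed in the definitions of these sets.*

*Proof.* At a point of differentiability in $\Omega$ we have $\nabla V\in\partial V$ and $\nabla_xV\in\partial_xV$. Hence $\mathcal DV\subset\partial^0V$, and the projection of $\mathcal DV$ onto the $x$-coordinates lies in $\partial_x^0V$. ∎

**Comments.**

(a) Theorem 3.2 and Corollary 3.3 contain parts A and B of [5, Theorem 3.2]. Since $\partial^0V\subset\partial V$, they also contain [5, Corollary 3.3].

(b) Whether one costate can serve for both parts was left open in [5]. The first result of that kind is in [4]. Here it requires no additional argument.

(c) Section 4 uses the fact that there is only one constraint function. For several constraints, estimates of the type proved there can fail [3].

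## 4. Existence of neighboring feasible trajectories

Hypotheses (H1)–(H3) are in force from now on. Fix a Castaing representation $\{u_\nu\}$ of $U$. Given $r>0$, choose $R=R(r)$ so that every arc which starts in $rB$ and satisfies

$$
|\dot x|\le c(2+|x|)+1
$$

stays in $(R-1)B$ up to time $T$. Such arcs have a common Lipschitz constant. The letter $C$ denotes constants depending only on the data and $r$.

**Lemma 4.1.** *For each $r>0$ there are $\theta\in(0,1]$ and $C_0>0$ with the following property. Let $s\in[S,T)$, let $u$ be a control, and let $v$ be measurable with $|v|\le\theta$. Suppose that*

$$
\dot x=f(t,x,u)+v\ \text{ on }[s,T],\qquad x(s)\in A(s)\cap rB,\qquad d>\max_{[s,T]}h^+(t,x(t)).
$$

*Then there is a control $\tilde u$ whose trajectory $\tilde x$, with the same $v$ and the same initial point, satisfies*

$$
h(t,\tilde x(t))<0\ \text{ on }(s,T],\qquad \|\tilde x-x\|_\infty+\operatorname{meas}\{\tilde u\ne u\}\le C_0d.
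$$

*Proof.* Put $\eta(t,y,u)=\nabla h(t,y)\cdot(1,f(t,y,u)+v(t))$. For $|y|\le R$ and $u\in U(t)$, the function $\eta$ is bounded by $C$ and is Lipschitz in $y$ with constant $\kappa(t)=C(1+k_F(t))$.

Write $5\gamma$ and $\rho$ for the constants of (H3) at radius $R$. Choose $\theta\le1$ with $\theta|\nabla h|\le\gamma$ on $[S,T]\times RB$. Then

$$
\inf_\nu\eta(t,y,u_\nu(t))\le-4\gamma\quad\text{if }|y|\le R,\ |h(t,y)|\le\rho.\tag{5}
$$

By Gronwall's inequality, changing the control from $u$ to $\tilde u$ has the effect

$$
|\tilde x(t)-x(t)|\le C_1\operatorname{meas}\{\tau\le t:\tilde u(\tau)\ne u(\tau)\},\tag{6}
$$

where $C_1$ depends only on the data and $r$. Fix a finite partition of $[S,T]$ into intervals $I$ so short that $C|I|\le\rho$ and $C_1\int_I\kappa\le\gamma$.

Let $[t_0,t_1]$ be the intersection of one of these intervals with $[s,T]$. Put $\varphi(t)=h(t,x(t))$ and suppose $\varphi(t_0)\le0$. We claim that changing $u$ on a subset of $[t_0,t_1]$ of measure at most $d/\gamma$ makes the trajectory strictly feasible on $(t_0,t_1]$.

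If $\varphi<0$ throughout the interval, no change is needed. Otherwise $\varphi$ has a zero there, so $|\varphi|\le\rho$ on $[t_0,t_1]$. By (5), we can define a control $\hat u(t)=u_\nu(t)$ by taking the least $\nu$ with $\eta(t,x(t),u_\nu(t))<-3\gamma$. Let

$$
E=\{t\in[t_0,t_1]:\dot\varphi(t)>-\gamma\},
$$

and let $t^*$ be the largest point of $[t_0,t_1]$ with $\operatorname{meas}(E\cap[t_0,t^*])\le d/\gamma$. Set $\tilde u=\hat u$ on $E'=E\cap[t_0,t^*]$ and $\tilde u=u$ elsewhere. With $m(t)=\operatorname{meas}(E'\cap[t_0,t])$, estimate (6) gives

$$
h(t,\tilde x(t))\le\varphi(t_0)+\int_{t_0}^t\eta(\tau,x(\tau),\tilde u(\tau))\,d\tau+\gamma m(t),\qquad t\in[t_0,t_1].
$$

There are two cases.

- For $t_0<t\le t^*$, the integrand is at most $-3\gamma$ on $E'$ and at most $-\gamma$ elsewhere. The right side is therefore at most $-\gamma(t-t_0)<0$.
- For $t^*<t\le t_1$, we have $m(t)=d/\gamma$. The integrand is at most $\dot\varphi-2\gamma$ on $E'$ and equals $\dot\varphi$ elsewhere. The right side is therefore at most $\varphi(t)-d<0$.

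This proves the claim.

Apply the claim to the intervals from left to right. Each application leaves the earlier part of the trajectory unchanged. By (6), it moves the rest by at most $C_1d/\gamma$, so the next application can be made with $d$ multiplied by a fixed constant. The number of intervals is fixed, and the lemma follows. ∎

*Proof of Proposition 3.1.* We have $V(T,\cdot)=g$ on $A(T)$. Lemma 4.1 with $v=0$ provides an admissible process from every other point of $\operatorname{Graph}A$. Since trajectories are bounded, $V$ is finite there. Elsewhere $V=+\infty$.

Let $s<T$, and let $x\ne y$ lie in $A(s)\cap rB$. Take an admissible process from $(s,y)$ and run its control from $(s,x)$. The new trajectory stays within $C|x-y|$ of the old one, so it violates the constraint by at most $C|x-y|$. Lemma 4.1 turns it into an admissible trajectory whose endpoint is within $C|x-y|$ of the old endpoint. By symmetry,

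$$
|V(s,x)-V(s,y)|\le C|x-y|.
$$

This also holds for $s=T$.

Now let $s<t$, $x\in A(s)\cap rB$ and $y\in A(t)\cap rB$. Choose an admissible trajectory $z$ from $(s,x)$ with cost at most $V(s,x)+(t-s)$. Then

$$
V(s,x)\le V(t,z(t))\le V(s,x)+(t-s),\qquad |z(t)-x|\le C(t-s).
$$

The previous estimate, at time $t$ and radius $R$, gives $|V(s,x)-V(t,y)|\le C(t-s+|x-y|)$. ∎

## 5. Exact penalization

We first record the Hamilton–Jacobi inequality in its almost everywhere form.

**Lemma 5.1.** *Let $\Omega_0$ be the set of $(t,y)\in\Omega$ at which $V$ is differentiable and*

$$
\nabla V(t,y)\cdot(1,f(t,y,u))\ge0\quad\text{for all }u\in U(t).\tag{7}
$$

*Then $\Omega\setminus\Omega_0$ is a null set.*

*Proof.* By Rademacher's theorem, $V$ is differentiable a.e. in $\Omega$. Fix $\nu$ and $y$, and let $t$ be a Lebesgue point of $f(\cdot,y,u_\nu(\cdot))$. The trajectory $z$ from $(t,y)$ with control $u_\nu$ has right derivative $f(t,y,u_\nu(t))$ at $t$, because

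$$
\Big|z(t+\sigma)-y-\int_t^{t+\sigma}f(\tau,y,u_\nu(\tau))\,d\tau\Big|\le C\sigma\int_t^{t+\sigma}k_F=o(\sigma).
$$

If $(t,y)\in\Omega$, then $z$ is feasible for a short time, so $V(t+\sigma,z(t+\sigma))\ge V(t,y)$ for small $\sigma>0$. If $V$ is also differentiable at $(t,y)$, the inequality in (7) follows for $u=u_\nu(t)$.

By Fubini's theorem, this inequality holds for a.e. $(t,y)\in\Omega$ and every $\nu$. Density and continuity in $u$ give (7). ∎

From now on take $r=|x_0|+1$, with the corresponding $R$, $\theta$ and $C_0$. Let $\ell$ be a Lipschitz constant both for $g$ on $RB$ and for $V$ on $\operatorname{Graph}A\cap([S,T]\times RB)$. Put

$$
\bar f(t,y)=f(t,y,\bar u(t)).
$$

For $0<\varepsilon<1$, define

$$
Y_\varepsilon(t)=\{y:(t,y)\in\Omega_0,\ |y-\bar x(t)|<\varepsilon\},
$$

$$
L_\varepsilon(t,v)=\operatorname*{ess\,sup}_{y\in Y_\varepsilon(t)}\big\{-\nabla V(t,y)\cdot(1,\bar f(t,y)+v)\big\}.\tag{8}
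$$

Lemma 4.1, applied to $\bar x$ with arbitrarily small $d$, shows that $\bar x(t)$ is in the closure of the open set $A^0(t)$ for $t>S$. Hence, for a.e. $t$, every $Y_\varepsilon(t)$ has positive measure.

For such $t$, the function $L_\varepsilon(t,\cdot)$ is convex and $\ell$-Lipschitz, and it is nondecreasing in $\varepsilon$. By (7),

$$
-C\le L_\varepsilon(t,0)\le0\quad\text{a.e.}
$$

Moreover, $L_\varepsilon$ is measurable in $t$ by Fubini's theorem, since $L_\varepsilon(t,v)>\lambda$ means that the $t$-section of a certain measurable set has positive measure.

Set

$$
\mathcal V=\{v\in L^2([S,T];\mathbb R^n):|v|\le\theta\text{ a.e.}\},\qquad N(\xi,v)=|\xi-x_0|^2+\|v\|_{L^2}^2,
$$

$$
Q_\delta=\{(\xi,v)\in A(S)\times\mathcal V:N(\xi,v)\le\delta^2\}.
$$

**Proposition 5.2.** *There is $K>0$ such that, for every $\varepsilon\in(0,1)$, there is $\delta\in(0,\varepsilon]$ for which*

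$$
J_\varepsilon(\xi,v):=g(x(T))+K\max_{[S,T]}h^+(t,x(t))+\psi(\xi)+\int_S^TL_\varepsilon(t,v(t))\,dt\ \ge\ 0
$$

*on $Q_\delta$. Here $x$ solves $\dot x=\bar f(t,x)+v$, $x(S)=\xi$. Furthermore, $J_\varepsilon(x_0,0)=0$ and $L_\varepsilon(t,0)=0$ a.e.*

*Proof.* On $Q_\delta$ we have $\|x-\bar x\|_\infty\le C\delta$, and hence $\max h^+(t,x(t))\le C\delta$. Apply Lemma 4.1 to $(x,\bar u)$ with

$$
\max h^+(t,x(t))<d<\max h^+(t,x(t))+\delta.
$$

If $\delta$ is a small enough multiple of $\varepsilon$, the resulting trajectory satisfies $\|\tilde x-\bar x\|_\infty<\varepsilon$.

Fix $s\in(S,T)$. For all sufficiently small $z\in\mathbb R^n$, the translate $y(t)=\tilde x(t)+z$ is strictly feasible and within distance less than $\varepsilon$ of $\bar x$ on $[s,T]$. By Lemma 5.1, definition (8) and Fubini's theorem, almost every such $z$ has the following property: for a.e. $t\in[s,T]$, we have $y(t)\in Y_\varepsilon(t)$ and

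$$
\nabla V(t,y(t))\cdot(1,\bar f(t,y(t))+v(t))\ge-L_\varepsilon(t,v(t)).
$$

Also,

$$
|\dot y-\bar f(t,y)-v|\le k_F(t)|z|+C\mathbf 1_{\{\tilde u\ne\bar u\}}.
$$

The ordinary chain rule, applied to the Lipschitz function $t\mapsto V(t,y(t))$, therefore gives

$$
\frac d{dt}V(t,y(t))\ge-L_\varepsilon(t,v(t))-\ell k_F(t)|z|-C\mathbf 1_{\{\tilde u\ne\bar u\}}\quad\text{a.e. on }[s,T].
$$

Integrate over $[s,T]$, let $z\to0$ through these values, and then let $s\downarrow S$. Since $V$ is continuous on $\operatorname{Graph}A$, we obtain

$$
g(\tilde x(T))-V(S,\xi)+\int_S^TL_\varepsilon(t,v(t))\,dt\ge-C\operatorname{meas}\{\tilde u\ne\bar u\}\ge-CC_0d.
$$

Replacing $\tilde x(T)$ by $x(T)$ changes the left side by at most $\ell C_0d$. Letting $d$ decrease to $\max h^+(t,x(t))$ proves $J_\varepsilon\ge0$ with $K=(C+\ell)C_0$, which is independent of $\varepsilon$.

Finally, optimality gives $g(\bar x(T))=V(S,x_0)$, so

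$$
0\le J_\varepsilon(x_0,0)=\int_S^TL_\varepsilon(t,0)\,dt.
$$

The integrand is nonpositive, so it vanishes a.e. ∎

## 6. Proof of Theorem 3.2

**Step 1: smoothing.** Let $\omega$ be a smooth probability density supported in $B$. For integers $j\ge1$, define

$$
\bar f_j(t,x)=\int\bar f(t,x-z/j)\,\omega(z)\,dz,\qquad g_j(x)=\min_{y\in RB}\{g(y)+j|x-y|^2\},
$$

$$
M_j(x(\cdot))=\frac1j\log\Big(1+\int_S^Te^{jh(t,x(t))}\,dt\Big).
$$

Then $|\bar f_j-\bar f|\le k_F/j$, $\|\nabla_x\bar f_j\|\le k_F$, and $|g_j-g|\le\ell^2/j$ on $RB$. Along the arcs considered here, $h(t,x(t))$ is within $C/j$ of its maximum on an interval of length $1/j$, once $j$ is large. Consequently

$$
\big|M_j(x)-\max h^+(t,x(t))\big|\le\frac{C+\log j}{j}.
$$

Fix $\varepsilon$, and take $\delta$ from Proposition 5.2. Define $J_{\varepsilon,j}$ by replacing $\bar f$, $g$ and $\max h^+$ in $J_\varepsilon$ by $\bar f_j$, $g_j$ and $M_j$. The estimates above and Gronwall's inequality show that $J_{\varepsilon,j}\to J_\varepsilon$ uniformly on $Q_\delta$.

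The functional $J_{\varepsilon,j}+N$ attains its minimum on $Q_\delta$. Indeed, $Q_\delta$ is weakly sequentially compact in $\mathbb R^n\times L^2$. Weak convergence of the controls gives uniform convergence of their primitives, and hence of the states. The terms $\int L_\varepsilon$ and $N$ are convex and continuous, and hence weakly lower semicontinuous.

Comparing a minimizer with $(x_0,0)$ and using Proposition 5.2, we find that it satisfies

$$
N\le2\sup_{Q_\delta}|J_{\varepsilon,j}-J_\varepsilon|<\delta^2
$$

for large $j$. The constraint $N\le\delta^2$ is then inactive.

For $\varepsilon=1/i$, with $i>\max\{1,\ell\}$, fix such a $j=j(i)\ge i$. Denote a minimizer by $(\xi_i,v_i)$ and its state by $x_i$. Since $\delta\le1/i$,

$$
\xi_i\to x_0,\qquad v_i\to0\text{ in }L^2,\qquad x_i\to\bar x\text{ uniformly}.
$$

**Step 2: Fermat's rule.** Let $y_i$ attain the minimum defining $g_j(x_i(T))$. Comparison with $y=x_i(T)$ gives $|y_i-x_i(T)|\le\ell/j<1$. Thus $y_i$ is interior to $RB$, and

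$$
\zeta_i:=2j(x_i(T)-y_i)\in\hat\partial g(y_i),\qquad|\zeta_i|\le2\ell.\tag{9}
$$

The smooth function $g(y_i)+j|\cdot-y_i|^2$ lies above $g_j$ and agrees with it at $x_i(T)$. We may substitute it for $g_j$ without affecting the minimality of $(\xi_i,v_i)$.

Put

$$
F_i(t)=\nabla_x\bar f_j(t,x_i(t)),\qquad m_i(t)=\frac{Ke^{jh(t,x_i(t))}}{1+\int_S^Te^{jh(s,x_i(s))}\,ds}.
$$

Note that $m_i\ge0$ and $\int_S^T m_i\le K$. Let $p_i$ solve

$$
-\dot p_i=F_i^{\top}p_i-m_i\nabla_xh(t,x_i),\qquad -p_i(T)=\zeta_i.\tag{10}
$$

A variation $(e,w)$ of $(\xi,v)$ produces the state variation $q$ given by $\dot q=F_iq+w$, $q(S)=e$. The corresponding derivative of $j|x(T)-y_i|^2+KM_j(x)$ is

$$
\zeta_i\cdot q(T)+\int_S^Tm_i\nabla_xh(t,x_i)\cdot q\,dt=-p_i(S)\cdot e-\int_S^Tp_i\cdot w\,dt,
$$

as one sees by differentiating $p_i\cdot q$. Varying $\xi$ alone therefore gives

$$
p_i(S)-2(\xi_i-x_0)\in\hat\partial\psi(\xi_i).\tag{11}
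$$

Next vary $v$ along the segment from $v_i$ to any $w\in\mathcal V$. Convexity of $L_{1/i}(t,\cdot)$ gives

$$
\begin{aligned}
\int_S^T(p_i-2v_i)\cdot(w-v_i)\,dt&\le\int_S^T\big[L_{1/i}(t,w)-L_{1/i}(t,v_i)\big]\,dt\\
&\le\int_S^TL_{1/i}(t,w)\,dt+\ell\|v_i\|_{L^1},
\end{aligned}\tag{12}
$$

where we used $L_{1/i}(t,0)=0$.

**Step 3: passage to the limit.** By (9), (10) and Gronwall's inequality, the $p_i$ are uniformly bounded. Hence $a_i:=F_i^\top p_i$ satisfies $|a_i|\le Ck_F$. Along a subsequence,

- $p_i(S)$ converges to a vector $p(S)$;
- $a_i\to a$ weakly in $L^1$;
- $m_i\,dt\to\mu$ weak$^*$ as measures on $[S,T]$.

Define $p$ on $(S,T]$ by (1). Integration of (10) shows that $p_i(t)\to p(t)$ at $S$, at $T$, and at every point that is not an atom of $\mu$.

Taking limits in (9) and (11) gives $-p(T)\in\partial g(\bar x(T))$ and $p(S)\in\partial\psi(x_0)$. Since $m_i\le Ke^{jh(t,x_i(t))}$, the $m_i$ tend to zero locally uniformly on $\{t:h(t,\bar x(t))<0\}$. This proves (4) and assertion 3.

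To prove (2), take $t$ with $k_F(t)<\infty$ and $p_i(t)\to p(t)$. Up to an error of at most $k_F(t)|p_i(t)-p(t)|$, the vector $a_i(t)$ is an average of gradients

$$
\nabla_xH(t,y,p(t),\bar u(t)),\qquad |y-x_i(t)|\le1/j.
$$

Its distance from the compact convex set $\operatorname{co}\partial_xH(t,\bar x(t),p(t),\bar u(t))$ therefore tends to zero. By Mazur's lemma, convex combinations of tails of $\{a_i\}$ converge a.e. to $a$. Thus (2) holds.

Finally, $L_{1/i}\le L_\varepsilon$ once $1/i\le\varepsilon$. Taking limits in (12), we get

$$
\int_S^Tp\cdot w\,dt\le\int_S^TL_\varepsilon(t,w)\,dt\quad\text{for all }w\in\mathcal V.
$$

Take $w$ constant on an arbitrary measurable set and zero elsewhere, and recall that $L_\varepsilon(t,0)=0$. Using countably many constants and values of $\varepsilon$, and then continuity in $w$ and monotonicity in $\varepsilon$, we conclude that for a.e. $t$,

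$$
p(t)\cdot w\le L_\varepsilon(t,w)\quad\text{for all }w\in\theta B\text{ and }\varepsilon\in(0,1).\tag{13}
$$

**Step 4: the maximum condition and the sensitivity relation.** Fix $t\in(S,T)$ at which (13) holds, $\bar u(t)\in U(t)$, and every $Y_\varepsilon(t)$ has positive measure. Almost every $t$ qualifies. Write $b=f(t,\bar x(t),\bar u(t))$.

Let $D$ be the set of limits of $\nabla V(t,y_k)$ with $(t,y_k)\in\Omega_0$ and $y_k\to\bar x(t)$. It is a nonempty compact subset of $\mathcal DV(t,\bar x(t))$. By (7), every $(\alpha,\beta)\in\operatorname{co}D$ satisfies

$$
\alpha+\beta\cdot f(t,\bar x(t),u)\ge0\quad\text{for all }u\in U(t).\tag{14}
$$

Given $w\in\theta B$, choose points of $Y_\varepsilon(t)$ at which the expression in braces in (8) is at least $L_\varepsilon(t,w)-\varepsilon$. Let $\varepsilon\downarrow0$ along a sequence for which the gradients converge. By (13), the limit $(\alpha,\beta)\in D$ satisfies $p(t)\cdot w\le-\alpha-\beta\cdot(b+w)$. Hence

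$$
\max_{w\in\theta B}\ \min_{(\alpha,\beta)\in\operatorname{co}D}\big\{\alpha+\beta\cdot b+(\beta+p(t))\cdot w\big\}\le0.
$$

The minimax theorem provides a single $(\alpha,\beta)\in\operatorname{co}D$ such that

$$
(\alpha+\beta\cdot b)+\theta\,|\beta+p(t)|\le0.
$$

The first term is nonnegative by (14), so both terms vanish. Thus $\beta=-p(t)$ and $\alpha=p(t)\cdot b$. Inequality (14) now reads

$$
p(t)\cdot f(t,\bar x(t),u)\le\alpha=p(t)\cdot f(t,\bar x(t),\bar u(t))\quad\text{for all }u\in U(t).
$$

This is (3), which completes assertion 1. It also shows that $\alpha=\mathcal H(t,\bar x(t),p(t))$, and so

$$
(\mathcal H(t,\bar x(t),p(t)),-p(t))=(\alpha,\beta)\in\operatorname{co}\mathcal DV(t,\bar x(t)).
$$

This is assertion 2, and the theorem is proved. ∎
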